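# When Can a Multiplier Rule with a Nonsolid Cone Exclude a Point? Constrained Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximate multiplier rules in vector optimization provide multipliers of norm one even when the ordering cone has empty interior. We ask whether the proximal form of such a rule can exclude any feasible point of a Lipschitz problem posed on a closed subset of a Hilbert space. The answer depends on the second-order smoothness of the space of multipliers. If a point is excluded, then the squared norm on the dual cone is comparable, near the origin, to a semiconcave function. In the other direction, suppose that the objective space $Y$ is separable and that $Y^*$ has a uniformly convex norm of power type, some power of which has a Hölder second derivative on bounded sets. Then $Y$ is a Lipschitz quotient of a closed subset of $\ell^2$, which gives a problem where every point is excluded. For separable Banach lattices of finite concavity, exclusion requires nontrivial convexity and 2-concavity, and it is possible under nontrivial convexity and $s$-concavity with $s<2$. For the semidefinite cone in the Schatten class of order $p\in[1,\infty)$, it is possible exactly when $1<p\le2$.

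**Keywords** Lagrange multipliers · Nonsolid cones · Proximal subdifferential · Lipschitz quotients · Banach lattices · Schatten classes

## 1 Introduction

The natural ordering cones of many function and operator spaces have empty interior. For such cones, Durea, Dutta and Tammer [1] showed that approximate Pareto solutions admit approximate Lagrange multipliers of norm one. Related rules appear in [2, 3]. Consider the minimization of a locally Lipschitz map $f:S\to Y$ with respect to a cone $K$, where $S$ is a closed subset of a Hilbert space $X$. The constrained counterpart of the proximal rule [1, Theorem 3.3], at $\bar x$ and with tolerance $\eta>0$, reads
$$
0\in\partial_P(y^*\circ f+I_S)(x)+\eta U_{X^*}\quad\text{for some }x\in S\cap B(\bar x,\eta),\ y^*\in K^*,\ \|y^*\|=1. \tag{1}
$$

The normalization is meant to keep the rule from being trivial. For a nonsolid cone, however, unit multipliers may converge weak\* to zero, and (1) might hold at every point of every problem. This paper asks for which pairs $(Y,K)$ the rule can ever fail.

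We prove a necessary condition for arbitrary cones, in terms of a semiconcave function on $Y^*$. We also prove a sufficient condition for separable $Y$. Roughly, it says that the uniform convexity of $Y$ is described, to second order, by a Hölder continuous family of ellipsoids. It holds under the smoothness assumption stated in the abstract, and for every separable lattice that is $p$-convex and $s$-concave with $1<p\le s<2$. Together, the two conditions settle the question for the natural cones of $L^p$ and of the Schatten classes, $1\le p<\infty$. They do not decide it for all 2-concave lattices.

The closest earlier work concerns Lipschitz quotients, which correspond to $K=\{0\}$. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [4] proved that a Banach space which is a Lipschitz quotient of a whole Hilbert space is isomorphic to a Hilbert space. Mendel and Naor [5] proved that a Lipschitz quotient of a *subset* of a Hilbert space has an equivalent norm with modulus of convexity of power type 2. Further obstructions are given in [6, 7]. Our necessary condition extends the Mendel–Naor obstruction to cones. Our sufficient condition is a converse to it under additional smoothness, and it applies even to some spaces without the UMD property.

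Several ideas in the proofs have earlier sources. Trees of paths were used to produce Lipschitz quotients in [8]. The necessary condition follows the spirit of Pisier's renorming method [9] and of the fork arguments in [5, 6]. Giving each history its own orthogonal coordinate goes back to Bourgain [10]. The stopping rule in Lemma 3.1 is of corona type [11], and Lemma 3.2 resembles the conversion of average costs into worst-case costs for data structures [12].

Section 2 fixes the terminology and checks that (1) is a necessary optimality condition. Section 3 contains the two conditions and their consequences for smooth spaces and lattices. Section 4 treats concrete objective spaces.

## 2 Preliminaries

All spaces are real. Throughout, $X$ is a Hilbert space, $Y$ is a Banach space, and $K\subset Y$ is a closed convex pointed cone with dual cone $K^*$. We write $U_Y$ for the closed unit ball, $B(x,r)$ for an open ball, $I_S$ for the indicator function and $\partial_P$ for the proximal subdifferential. The letter $C$ denotes constants that may change from line to line.

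**Definition 2.1** A point $\bar x\in S$ is *excluded* if (1) fails for some $\eta>0$. The pair $(Y,K)$ *admits exclusion* if there is an excluded point for some Hilbert space $X$, closed set $S\subset X$ and locally Lipschitz map $f:S\to Y$.

The slope of $\varphi:S\to\mathbb R$ at $x$ is
$$|\nabla\varphi|(x)=\limsup_{S\ni u\to x}\frac{(\varphi(x)-\varphi(u))^+}{\|x-u\|},$$
with value $0$ at isolated points. The following facts are standard.

**Lemma 2.1** *Let $S\subset X$ be closed, let $\varphi:S\to\mathbb R$ be locally Lipschitz, and let $x\in S$ and $c,r>0$.*

(i) *Every $x^*\in\partial_P(\varphi+I_S)(x)$ satisfies $\|x^*\|\ge|\nabla\varphi|(x)$.*

(ii) *If $|\nabla\varphi|(x)<c$, then $\varphi+I_S$ has proximal subgradients of norm less than $c$ at points arbitrarily close to $x$.*

(iii) *If $|\nabla\varphi|\ge c$ on $S\cap B(x,r)$, then $\inf_{S\cap(x+rU_X)}\varphi\le\varphi(x)-cr$.*

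*Proof* Part (i) is immediate. In (ii), $x$ is a local minimizer of $\varphi+I_S+c'\|\cdot-x\|$ for some $c'<c$, and the fuzzy sum rule [13, Chap. 1, Theorem 8.3] applies. If (iii) failed, Ekeland's principle on $S\cap(x+rU_X)$ would give a point of $S\cap B(x,r)$ with slope less than $c$. □

Following [1], for $\varepsilon>0$ and a unit vector $e\in K$, we call $\bar x$ an $(\varepsilon,e)$-Pareto minimizer if $f(S)-f(\bar x)$ does not meet $-K-\varepsilon e$. The argument of [1] gives the next statement.

**Proposition 2.1** *If $Y$ is reflexive with Fréchet smooth norm, then every $(\varepsilon,e)$-Pareto minimizer satisfies (1) for all $\eta>\sqrt\varepsilon$.*

*Proof* Let $d$ be the distance function of $-K-\varepsilon e$. Outside this set, $d$ is Fréchet differentiable, since it is convex and is touched from above by the distance to a nearest point. Its derivative there is a unit vector of $K^*$.

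Ekeland's principle gives $x\in S$ with $\|x-\bar x\|\le\sqrt\varepsilon$ at which $d(f(\cdot)-f(\bar x))$ has slope at most $\sqrt\varepsilon$. For $y^*=d'(f(x)-f(\bar x))$, the function $y^*\circ f$ has the same slope at $x$. Apply Lemma 2.1(ii). □

We call $Y$ a *Hilbert subquotient* if it is a Lipschitz quotient of a nonempty closed set $S\subset\ell^2$. This means that there are a Lipschitz map $f:S\to Y$ and a constant $C$ such that
$$
\forall x\in S\ \ \forall z\in Y\ \ \exists x'\in S:\qquad f(x')=f(x)+z,\quad\|x'-x\|\le C\|z\|. \tag{2}
$$

**Remark 2.1** Under (2), $|\nabla(y^*\circ f)|\ge\|y^*\|/C$ on $S$. By Lemma 2.1(i), every point of $S$ is then excluded, for every cone $K$. The class of Hilbert subquotients is stable under isomorphisms, finite direct sums, linear quotients (compose with the quotient map) and closed subspaces (restrict $f$ to the preimage).

An *ellipsoid* in $Y$ is the image of the closed unit ball of a Hilbert space under a bounded linear operator.

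**Definition 2.2** The space $Y$ has *property* (E) if there are $\theta\in(0,1]$, a constant $C$, a convex Lipschitz function $F:U_Y\to\mathbb R$ and ellipsoids $E_v=T_v(U_{H_v})\subset CU_Y$, $v\in U_Y$, such that:

(E1) $E_w\subset E_v+C\|v-w\|^\theta U_Y$ for all $v,w\in U_Y$;

(E2) if $v\pm u\in U_Y$ and $g=F(v+u)+F(v-u)-2F(v)$, then $u\in C\sqrt g\,(E_v+g^\theta U_Y)$.

Both conditions persist when $\theta$ is decreased.

A Banach lattice is *$p$-convex* if $\|(\sum|y_i|^p)^{1/p}\|\le M(\sum\|y_i\|^p)^{1/p}$ for some $M$ and all finite families. It is *$p$-concave* if the reverse inequality holds up to a constant. We use the following results from [14].

(L1) A lattice is $p$-convex ($p$-concave) if and only if its dual is $p'$-concave ($p'$-convex), where $1/p+1/p'=1$. Convexity passes to smaller exponents and concavity to larger ones [1.d.4, 1.d.5].

(L2) If a lattice is not $q$-concave for any $q<\infty$, then it contains arbitrarily large finite families of disjoint positive vectors $e_i$ with $\max|a_i|\le\|\sum a_ie_i\|\le2\max|a_i|$ for all scalars $a_i$ [1.f.7, 1.f.12].

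(L3) A $p$-convex and $s$-concave lattice, $1<p\le s\le2$, has an equivalent lattice norm for which both constants are one. This norm has modulus of smoothness of power type. If the lattice is separable, it is an ideal of measurable functions whose functionals are given by integration [1.d.8, 1.f.1, 1.b.14].

Finally, a norm with modulus of smoothness of power type has a Hölder derivative on the sphere [15, Sect. IV.5]. Hence the derivative of $\|\cdot\|^r$, $r>1$, is Hölder on the unit ball.

## 3 Main Results

We start with the necessary condition. Below, $\epsilon_1,\epsilon_2,\dots$ are independent fair signs. A *dyadic martingale* is a finite sequence $g_0,\dots,g_N$ with $g_0$ constant and $g_k-g_{k-1}=\epsilon_kd_k(\epsilon_1,\dots,\epsilon_{k-1})$.

**Theorem 3.1** *If $(Y,K)$ admits exclusion, then there are a constant $C$ and a function $V:Y^*\to[0,\infty)$ such that $V(\xi)\ge\|\xi\|^2$ on $K^*\cap U_{Y^*}$ and, for all $\xi,\zeta\in Y^*$,*
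$$V(\xi)\le C\|\xi\|^2,\qquad V(\xi+\zeta)+V(\xi-\zeta)-2V(\xi)\le2C\|\zeta\|^2.$$
*Consequently, every dyadic martingale with values in $K^*$ satisfies*
$$
\mathbb E\|g_N\|^2\le C\Big(\|g_0\|^2+\sum_{k=1}^N\mathbb E\|g_k-g_{k-1}\|^2\Big). \tag{3}
$$

*Proof* Let $\bar x$ be excluded. By Lemma 2.1(ii), after rescaling $f$, there are $R>0$ and $c\in(0,1]$ such that on $S\cap B(\bar x,R)$ the map $f$ is 1-Lipschitz and $|\nabla(\xi\circ f)|\ge c\|\xi\|$ for all $\xi\in K^*$.

Call $(x,t)\in S\times(0,\infty)$ admissible if $\|x-\bar x\|+t<R$. For such a pair and $a\in U_X$ with $x+ta\in S$, put
$$G(\xi;x,t,a)=\frac{\xi(f(x)-f(x+ta))}t-\frac{\|a\|^2}2,\qquad W(\xi)=\inf_{(x,t)}\ \sup_a\,G(\xi;x,t,a).$$
Clearly $0\le W(\xi)\le\|\xi\|^2/2$. For $\xi\in K^*\cap U_{Y^*}$, Lemma 2.1(iii) with $r=c\|\xi\|t$ gives $W(\xi)\ge c^2\|\xi\|^2/2$.

Fix $\xi,\zeta\in Y^*$, an admissible $(x,t)$, $\delta>0$ and $n\ge1$. Put $h=t/n$ and $\overline W=(W(\xi+\zeta)+W(\xi-\zeta))/2$. Starting at $x_0=x$, choose $a_i^\pm$ with
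$$G(\xi\pm\zeta;x_{i-1},h,a_i^\pm)\ge W(\xi\pm\zeta)-\delta,$$
and set $x_i=x_{i-1}+ha_i^{\epsilon_i}$ for $1\le i\le n$. Each pair $(x_{i-1},h)$ is admissible.

Write $a_i^\pm=m_i\pm d_i$. The two possible values of $f(x_i)$ differ by at most $2h\|d_i\|$. Averaging over $\epsilon_i$ therefore gives
$$
\begin{aligned}
\mathbb E_{\epsilon_i}\frac{\xi(f(x_{i-1})-f(x_i))}h&\ge\overline W-\delta+\frac{\|m_i\|^2+\|d_i\|^2}2-\|\zeta\|\|d_i\|\\
&\ge\overline W-\delta+\frac{\|m_i\|^2-\|\zeta\|^2}2 .
\end{aligned}
$$
We have $x_n=x+ta$ with $a=n^{-1}\sum(m_i+\epsilon_id_i)\in U_X$. The random vectors $\epsilon_id_i$ are orthogonal in $L^2$, and $\|m_i\|,\|d_i\|\le1$. Thus
$$\mathbb E\|a\|^2\le n^{-1}\sum\mathbb E\|m_i\|^2+3n^{-1/2}.$$
It follows that $\mathbb EG(\xi;x,t,a)\ge\overline W-\delta-\|\zeta\|^2/2-2n^{-1/2}$. Since $n$, $\delta$ and $(x,t)$ are arbitrary, $W(\xi)\ge\overline W-\|\zeta\|^2/2$.

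Take $V=2W/c^2$ and $C=c^{-2}$. For (3), scale the martingale into $U_{Y^*}$ and sum the inequalities $\mathbb EV(g_k)\le\mathbb EV(g_{k-1})+C\,\mathbb E\|g_k-g_{k-1}\|^2$. □

For $K=\{0\}$, inequality (3) and [9] give the obstruction of [5] quoted in Sect. 1.

We turn to the sufficient condition. A *word* is a finite sequence $\sigma=(v_1,\dots,v_n)$ in $U_Y$. We write $|\sigma|=n$, $y(\sigma)=\sum v_i$, and $\sigma|k$ for the prefix of length $k$. A *record* is a map $\Phi$ from words to a Hilbert space such that $\Phi(\emptyset)=0$, one fixed coordinate of $\Phi(\sigma)$ equals $|\sigma|$, and
$$
\|y(\sigma)-y(\tau)\|\le C(\|\Phi(\sigma)-\Phi(\tau)\|+1)\quad\text{for all words }\sigma,\tau. \tag{4}
$$
We first construct a record whose steps are bounded on average, and then one whose steps are all bounded.

**Lemma 3.1** *If $Y$ has property* (E), *there is a record such that, for all words $\sigma$,*
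$$
\sum_{i=1}^{|\sigma|}\|\Phi(\sigma|i)-\Phi(\sigma|(i-1))\|\le C|\sigma|. \tag{5}
$$

*Proof* We may assume $F(0)=0$. All constants depend only on the data in (E). Given a word $\sigma$ of length $n$, let $y:\mathbb R\to Y$ interpolate linearly the values $y(i)=y(\sigma|i)$, and let it be constant on $(-\infty,0]$ and on $[n,\infty)$.

*Step 1: A square sum estimate.* For $k\ge0$, $j\in\mathbb Z$ and $h=3^k$, put
$$a_{k,j}=\frac1h\int_{(j-1)h}^{jh}y(t)\,dt,\qquad b_{k,j}=\frac{a_{k,j}-a_{k,j-1}}h\in U_Y,$$
$$m_{k,j}=\frac{b_{k,j}+b_{k,j-1}}2,\qquad g_{k,j}=F(b_{k,j})+F(b_{k,j-1})-2F(m_{k,j}).$$
Since $a_{k+1,j}$ is the mean of $a_{k,3j}$, $a_{k,3j-1}$ and $a_{k,3j-2}$, we have
$$
\begin{aligned}
9b_{k+1,j}&=b_{k,3j}+2b_{k,3j-1}+3b_{k,3j-2}+2b_{k,3j-3}+b_{k,3j-4}\\
&=b_{k,3j-2}+2\sum_{i=3j-3}^{3j}m_{k,i}.
\end{aligned}\tag{6}
$$
Let $A_k=3^k\sum_jF(b_{k,j})$. Applying convexity to the last expression and summing over $j$ gives $A_{k+1}\le A_k-3^{k-1}\sum_jg_{k,j}$. Also $|A_k|\le Cn$, because $F$ is Lipschitz and $3^k\sum_j\|b_{k,j}\|\le n$. Hence
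$$
\sum_{k,j}3^kg_{k,j}\le Cn. \tag{7}
$$

*Step 2: An expansion with coefficients known in advance.* Let $L_k$ be continuous and affine between consecutive points of $h\mathbb Z$, with
$$L_k((j+2)h)=a_{k,j}+\tfrac52hb_{k,j}.$$
To $(k,j)$ we attach the interval $Q=[(j+1)h,(j+3)h]$, its *scale* $h_Q=h$ and its *birth time* $\beta_Q=jh$. Let $\lambda_Q$ be the hat function on $Q$ with value one at the centre. Put
$$c_Q=(L_k-L_{k+1})((j+2)h),\qquad v_Q=b_{k,j},\qquad\gamma_Q=\Big(\sum_{i=j-10}^jg_{k,i}\Big)^{1/2}\le C.$$

The vector $c_Q$ is a linear combination of $a_{k,j-12},\dots,a_{k,j}$, with coefficients depending only on $j$ modulo 3. This combination vanishes on affine sequences, because the formula for $L_k$ reproduces affine functions. So $c_Q$ is a combination, with bounded coefficients, of the vectors $h(b_{k,i}-b_{k,i-1})$, $j-10\le i\le j$.

In particular, $c_Q=0$ for $j\le0$, and from now on we consider only intervals with $j\ge1$. Since $\|y-L_0\|\le C$ and $L_k$ vanishes on $(-\infty,2\cdot3^k]$,
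$$
\Big\|y(t)-\sum_Q\lambda_Q(t)c_Q\Big\|\le C\qquad(t\in\mathbb R). \tag{8}
$$

By (E2), $\|b_{k,i}-b_{k,i-1}\|\le C\sqrt{g_{k,i}}$. Hence $\|c_Q\|\le Ch_Q$, and $\|m_{k,i}-v_Q\|\le C\gamma_Q$ for $j-10\le i\le j$. By (E2) and (E1), for each $w\in U_Y$ there is $z_Q(w)\in H_w$ with
$$
\|z_Q(w)\|\le Ch_Q\gamma_Q,\qquad\|c_Q-T_wz_Q(w)\|\le Ch_Q\gamma_Q\big(\gamma_Q+\|v_Q-w\|\big)^\theta. \tag{9}
$$
We fix this choice as a function of $(h_Q,c_Q,v_Q,\gamma_Q,w)$.

The interval with indices $(k+1,m)$ is the union of its three *children*, with indices $(k,3m+2)$, $(k,3m+4)$ and $(k,3m+6)$. The intervals with even $j$ thus form a nested family, as do those with odd $j$. Each interval has finitely many ancestors, as we require $j\ge1$. If $P$ is the parent of $Q$, then $\beta_P<\beta_Q$, and (6) gives
$$
\|v_Q-v_P\|\le C\gamma_Q. \tag{10}
$$

*Step 3: Blocks on which one ellipsoid is used.* We define $\operatorname{top}(Q)$ from large intervals to small ones. If $Q$ has no parent, set $\operatorname{top}(Q)=Q$. Otherwise let $B$ be the top of its parent, and consider the following tests, where $P$ runs through the chain from $B$ down to $Q$, both included:

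(a) $\sum_P(\gamma_P+\|v_P-v_B\|)^\theta\le1$;

(b) $\sum_P\lambda_Pz_P(v_B)$ is 1-Lipschitz on $Q$.

Set $\operatorname{top}(Q)=B$ if both hold, and $\operatorname{top}(Q)=Q$ otherwise. The intervals with a given top $B$ form its *block*. For every top $B$ and every interval $Q$, define
$$\Phi_B(t)=\sum_{\operatorname{top}(Q)=B}\lambda_Q(t)z_Q(v_B),\qquad\psi_Q(t)=\gamma_Q\min\{(t-\beta_Q)^+,h_Q\}.$$

For $t\in\operatorname{int}B$, the members of the block containing $t$ in their interior form a chain starting at $B$. This chain either passes both tests or consists of $B$ alone. In either case the sum in (a) along it is at most $C$. For the same reason $\Phi_B$ is $C$-Lipschitz. So is every $\psi_Q$.

All data attached to $Q$, including its top, depend only on $y$ up to time $\beta_Q$. We let $\Phi(\sigma)$ have the following components in one large orthogonal sum, all others being zero:

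- the number $n$;
- for each $Q$ with $\beta_Q\le n$, the number $\psi_Q(n)$, in a copy of $\mathbb R$ labelled $(Q,\sigma|\beta_Q)$;
- for each top $B$ with $\beta_B\le n$, the vector $\Phi_B(n)$, in a copy of $H_{v_B}$ labelled $(B,\sigma|\beta_B)$.

For $t\le n$, the components of $\Phi(\sigma|t)$ are then $t$, $\psi_Q(t)$ and $\Phi_B(t)$, computed from $\sigma$.

*Step 4: Proof of (5).* In one nested family, the unit vectors $(h_Q/2)^{1/2}\lambda_Q'$ of $L^2(\mathbb R)$ are orthogonal unless the intervals have the same centre. In that case their inner product is $3^{-|k-k'|/2}$, where $3^k$ and $3^{k'}$ are the scales. The Gram matrix has bounded row sums, so it is bounded on $\ell^2$. By (9) and (7),
$$\int_0^n\Big(1+\sum_Q|\psi_Q'|^2+\sum_B\|\Phi_B'\|^2\Big)dt\le n+C\sum_Qh_Q\gamma_Q^2\le Cn.$$
The Cauchy–Schwarz inequality gives (5).

*Step 5: Proof of (4).* Let $d=\|\Phi(\sigma)-\Phi(\tau)\|+1$. The two lengths differ by at most $d$, and each component is $C$-Lipschitz in time. After shortening the longer word, we may therefore assume that both words have length $t$ and that *each component* of $\Phi(\sigma)-\Phi(\tau)$ has norm at most $D$, where $1\le D\le Cd$. We must show that $\|y(\sigma)-y(\tau)\|\le CD$.

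Let $t_0$ be the length of the longest common prefix. Fix one of the two families, and consider the chain of its intervals with $t$ in their interior. Call a member *old* if $\beta_Q\le t_0$ and *new* otherwise. The new members form the lower part of the chain. Old members carry the same data for both words. A new member has different labels for the two words, and $\psi_Q(t)=h_Q\gamma_Q$. Hence, for either word,
$$
h_Q\gamma_Q\le D\qquad(Q\text{ new}). \tag{11}
$$

Let $B_0$ be the top of the smallest old member. It is the same for both words. For the word $\sigma$, let $B_1$ be the largest new member that is a top. Terms involving $B_0$ or $B_1$ are omitted below if these do not exist.

By (10) and (11), every $P\subset B_1$ in the chain satisfies
$$\gamma_P+\|v_P-v_{B_1}\|\le CD/h_P.$$
Along the chain from $B_1$ to $Q$, the sum in (a) is thus at most $C(D/h_Q)^\theta$, and the Lipschitz constant in (b) is at most $CD/h_Q$. So there is a constant $C_1$ such that both tests are passed as long as $h_Q\ge C_1D$.

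It follows that every new member outside the blocks of $B_0$ and $B_1$ has scale less than $C_1D$. The norms $\|c_Q\|$ of these members add up to at most $CD$. For $i=0,1$, let $Z_i$ be the sum of $\lambda_Q(t)z_Q(v_{B_i})$ over the new members with top $B_i$. By (9), (11) and the bound on the sums in (a),
$$\Big\|\sum_{Q\text{ new}}\lambda_Q(t)c_Q-T_{v_{B_0}}Z_0-T_{v_{B_1}}Z_1\Big\|\le CD.$$

Now $Z_1=\Phi_{B_1}(t)$ lies in a component that $\tau$ does not use, so $\|Z_1\|\le D$. The same argument applies to $\tau$, with a vector $Z_0'$ in place of $Z_0$. The old members cancel in the component of $B_0$, so $\|Z_0-Z_0'\|\le D$. Therefore the contributions of this family to the sums in (8) for $\sigma$ and $\tau$ differ by at most $CD$. Adding the two families proves (4). □

**Lemma 3.2** *If there is a record satisfying (5), then there is a record $\widetilde\Phi$ such that $\|\widetilde\Phi(\sigma|i)-\widetilde\Phi(\sigma|(i-1))\|\le C$ for all $\sigma$ and $1\le i\le|\sigma|$.*

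*Proof* For a nonempty word $\omega$, let $\omega^-$ be $\omega$ without its last letter, and put $l=\|\Phi(\omega)-\Phi(\omega^-)\|$. Join these two points by two segments meeting at
$$\tfrac12\big(\Phi(\omega)+\Phi(\omega^-)+le_\omega\big),$$
where the $e_\omega$ are new orthonormal vectors. Call this broken line the *piece* of $\omega$. The piece of the empty word is $\{0\}$.

If $x,x'$ lie on the pieces of different words $\omega,\omega'$, the new coordinates show that each is within $\sqrt2\|x-x'\|$ of an endpoint of its piece. By (4),
$$
\|y(\omega)-y(\omega')\|\le C(\|x-x'\|+1), \tag{12}
$$
and this is trivial for $\omega=\omega'$. The pieces of the prefixes of $\omega$ form a path $\Gamma_\omega$ of length at most $A|\omega|$, for a constant $A$. The coordinate that records word length increases along this path. We call it the *clock*.

Given $\sigma=(v_1,\dots,v_n)$, introduce walkers $0,1,\dots,n$. Walker $j$ starts at the origin at time $j$. At time $t\ge j$ it is somewhere on $\Gamma_{(v_{j+1},\dots,v_t)}$. Its *lag* is $t-j$ minus its clock, so the lag is zero exactly at the end of the path.

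At each time, one walker with zero lag is the *leader*, initially walker $0$. In the step from $t$ to $t+1$, only the leader and its parent, if it has one, move. Each advances a length $4A$, or to the end of its extended path if that is nearer. Then the first applicable rule is used:

1. If the parent has zero lag, it becomes the leader and the former leader retires.
2. If the leader has zero lag, it remains the leader.
3. Walker $t+1$ becomes the leader, with the former leader as its parent.

Let $\widetilde\Phi(\sigma)$ consist of $n$ and the positions at time $n$, with walker $j$ placed in a copy of the Hilbert space labelled $\sigma|j$. Each step of $\widetilde\Phi$ has norm at most $1+8A$.

Consider a walker $j$ that has been a leader. Let $a_j$ be the number of steps from time $j$ to its retirement, or to time $n$ if it has not retired. Let $r_j$ be the number of these steps that it begins as leader. We prove by downward induction on $j$ that
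$$
a_j\le2r_j. \tag{13}
$$
Put $N=\sum r_i$, summed over the children $i$ of $j$. By induction, $a_j=r_j+\sum a_i\le r_j+2N$. Walker $j$ moves as a parent in $N$ steps. It advances the full length $4A$ in each of them, except possibly when a child retires. It also advances $4A$, as leader, in each step that creates a child. Its total advance is at most $Aa_j$, so $4AN\le Aa_j$. Thus $a_j\le r_j+a_j/2$, which is (13).

A leader has zero lag, so the clock of $j$ is at least $r_j-1$.

It remains to prove (4) for $\widetilde\Phi$. Since its steps are bounded, we may assume $|\sigma|=|\tau|=n$. Let $d=\|\widetilde\Phi(\sigma)-\widetilde\Phi(\tau)\|$, and let $t_0$ be the length of the longest common prefix. In the run for $\sigma$, consider the final leader and its ancestors, and let $j$ be the largest of them with $j\le t_0$.

If $j$ is the leader, its lag is zero. Otherwise it has an unretired child $i>t_0$. The label of $i$ is not used by $\tau$, so its clock is at most $d$, and (13) gives $n-i\le2d+2$. Walker $j$ had zero lag at time $i-1$, so its final lag is at most $2d+3$.

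Walker $j$ has the same label in both runs. Its two positions are therefore within $d$ of each other, and its lag in the run for $\tau$ is at most $3d+3$. Let the positions lie on the pieces of $\omega$ and $\omega'$. Then $y(\sigma)$ and $y(\tau)$ are within $3d+3$ of $y(\sigma|j)+y(\omega)$ and $y(\sigma|j)+y(\omega')$, respectively. Now (12) finishes the proof. □

**Theorem 3.2** *Every separable Banach space $Y$ with property* (E) *is a Hilbert subquotient. In particular, there is a Lipschitz problem on a closed subset of $\ell^2$ in which every feasible point is excluded, for every cone $K\subset Y$.*

*Proof* Take $\widetilde\Phi$ from Lemmas 3.1 and 3.2. Let $\mathcal H$ be the ultrapower of its target space along a free ultrafilter on $\mathbb N$. This is a Hilbert space.

Consider sequences of words $(\sigma_k)$ for which $|\sigma_k|/k$ is bounded and $y(\sigma_k)/k$ converges in $Y$. Let $S_0\subset\mathcal H$ consist of the classes $x$ of the sequences $(\widetilde\Phi(\sigma_k)/k)$, and put $f(x)=\lim y(\sigma_k)/k$. By (4), $f$ is well defined and Lipschitz. Given $z\ne0$, append to $\sigma_k$ exactly $n_k=\lceil k\|z\|\rceil$ letters $kz/n_k$. This shows that (2) holds on $S_0$.

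Choose a nonempty countable set $S_1\subset S_0$ on which (2) holds for all $z$ in a countable dense subset of $Y$. Let $S$ be its closure, and extend $f|_{S_1}$ by continuity. For $x\in S$ and $z\in Y$, approximation gives $x'\in S$ with
$$\|x'-x\|\le2C\|z\|,\qquad\|f(x')-f(x)-z\|\le\|z\|/2.$$
Iterating and using completeness, we obtain (2) on $S$ with constant $4C$. The closed span of $S$ is separable, so it embeds isometrically in $\ell^2$. Remark 2.1 gives the last assertion. □

**Remark 3.1** The objective may be taken Lipschitz on all of $\ell^2$. Indeed, $Y$ has an equivalent norm with modulus of convexity of power type 2 by [5], and Lipschitz maps from subsets of a Hilbert space into such a space extend to the whole space [16].

We now verify (E) for two classes of spaces.

**Theorem 3.3** *Let $Y$ be separable. Suppose that $Y^*$ has an equivalent norm with modulus of convexity of power type such that, for some $m\ge2$, the function $\|\cdot\|^m$ has a second Fréchet derivative that is Hölder on bounded sets. Then $Y$ is a Hilbert subquotient, and $(Y,K)$ admits exclusion for every $K$.*

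*Proof* The space $Y$ is reflexive. Give it the predual norm, whose modulus of smoothness is of power type. The conjugate of $\Psi=\|\cdot\|^m/m$ is $F=\|\cdot\|^{m'}/m'$. For $v\in U_Y$, put
$$\xi_v=F'(v),\qquad\rho_v(\zeta)=\big(\Psi''(\xi_v)(\zeta,\zeta)\big)^{1/2}.$$
The $\rho_v$ are uniformly bounded Hilbertian seminorms on $Y^*$. By reflexivity, each is the support function of an ellipsoid $E_v\subset Y$. Since $F'$ and $\Psi''$ are Hölder, $|\rho_v(\zeta)-\rho_w(\zeta)|\le C\|v-w\|^\theta\|\zeta\|$ for some $\theta>0$. This is (E1).

Let $u,v,g$ be as in (E2), so $g\le2$, and let $\alpha$ be the Hölder exponent of $\Psi''$. For $\|\zeta\|=1$ and $0<t\le2$, add the two inequalities
$$F(v\pm u)\ge(\xi_v\pm t\zeta)(v\pm u)-\Psi(\xi_v\pm t\zeta).$$
Using $F(v)=\xi_v(v)-\Psi(\xi_v)$ and Taylor's formula, we get
$$2\zeta(u)\le g/t+t\rho_v(\zeta)^2+Ct^{1+\alpha}.$$
If $g=0$, letting $t\to0$ gives $u=0$. Otherwise put $\theta'=\alpha/(4+2\alpha)$ and $t=\sqrt g/(\rho_v(\zeta)+g^{\theta'})$. Then $t\le g^{1/2-\theta'}\le2$ and $t^{1+\alpha}\le g^{1/2+\theta'}$. Hence $\zeta(u)\le C\sqrt g\,(\rho_v(\zeta)+g^{\theta'})$, which is (E2) by separation. Apply Theorem 3.2. □

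For lattices, no second derivative is needed.

**Theorem 3.4** *Let $Y$ be a Banach lattice with positive cone $K$.*

(i) *If $(Y,K)$ admits exclusion, then $Y$ is $p$-convex for some $p>1$. If, in addition, $Y$ is $q$-concave for some $q<\infty$, then $Y$ is 2-concave.*

(ii) *If $Y$ is separable, $p$-convex and $s$-concave with $1<p\le s<2$, then $Y$ is a Hilbert subquotient, and $(Y,K)$ admits exclusion.*

*Proof* (i) By Theorem 3.1 and (L1), it suffices to prove the following claim for $Z=Y^*$.

*Claim. If (3) holds for the positive dyadic martingales of a Banach lattice $Z$, then $Z$ is $q$-concave for some $q<\infty$. If $Z$ is also $r$-convex for some $r>1$, then it is 2-convex.*

Suppose that the first assertion fails. For $N\ge\lambda>0$, take vectors $e_x$ as in (L2), indexed by $x\in\{-1,1\}^N$, and put
$$g_k=\sum_xe_x\prod_{i\le k}(1+\lambda\epsilon_ix_i/N).$$
This martingale is positive, with $\|g_0\|\le2$, $\|g_k-g_{k-1}\|\le2\lambda e^\lambda/N$ and $\|g_N\|\ge(1+\lambda/N)^N$. Letting $N\to\infty$ in (3) gives $e^{2\lambda}\le4C$ for every $\lambda$, which is impossible.

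Now let $Z$ be $r$-convex and $q$-concave with constant $M$, where $1<r\le2\le q<\infty$. Given $z_1,\dots,z_N$, put $z=(\sum z_i^2)^{1/2}$. By Kakutani's theorem, the ideal generated by $z$ is a space of continuous functions, in which $z_i=a_iz$ and $\sum a_i^2=1$.

Fix $\lambda>0$. Replacing each $z_i$ by $l$ copies of $z_i/\sqrt l$ changes neither $z$ nor $\sum\|z_i\|^2$, so we may assume $\lambda|a_i|\le1$. Put $g_k=z\prod_{i\le k}(1+\lambda\epsilon_ia_i)$. There is $c=c(r)>0$ such that, for $|t|\le1$,
$$(\mathbb E(1+\epsilon_1t)^r)^{1/r}\ge e^{ct^2},\qquad(\mathbb E(1+\epsilon_1t)^q)^{1/q}\le e^{qt^2/2}.$$
Convexity and concavity then give
$$\mathbb E\|g_N\|^2\ge M^{-2}e^{2c\lambda^2}\|z\|^2,\qquad\mathbb E\|g_k-g_{k-1}\|^2\le M^2\lambda^2e^{q\lambda^2}\|z_k\|^2.$$
Choose $\lambda$ with $M^{-2}e^{2c\lambda^2}\ge C+1$, where $C$ is the constant in (3). Then (3) bounds $\|z\|^2$ by a fixed multiple of $\sum\|z_k\|^2$. This proves the claim.

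(ii) Use the norm and the representation in (L3), and take $F=\|\cdot\|^s$. For $v\in U_Y$, put $J_v=F'(v)/s$ and $\phi_v=vJ_v$. On the sphere, this is the density used by Odell and Schlumprecht [17]. We have $\phi_v\ge0$, $\int\phi_v=\|v\|^s\le1$, and $\|\phi_v-\phi_w\|_1\le C\|v-w\|^\alpha$ for some $\alpha\in(0,1]$.

For bounded measurable $k$ and $t>0$, $s$-concavity gives $\|v(1+t|k|^s)^{1/s}\|^s\ge\|v\|^s+t\|kv\|^s$. Differentiating at $t=0$ yields
$$
\|kv\|^s\le\int|k|^s\phi_v. \tag{14}
$$
By truncation, (14) holds for all $k\in L^s(\phi_v)$. Thus $E_v=\{kv:\int k^2\phi_v\le1\}$ is an ellipsoid contained in $U_Y$.

To check (E1), let $\delta=\|v-w\|>0$ and $\int k^2\phi_w\le1$. Put $k_1=k1_{\{|k|\le\lambda\}}$. Then
$$\|(k-k_1)w\|^s\le\lambda^{s-2},\qquad\|k_1(w-v)\|\le\lambda\delta,\qquad\int k_1^2\phi_v\le1+C\lambda^2\delta^\alpha.$$
So the distance from $kw$ to $E_v$ is at most $\lambda^{1-2/s}+\lambda\delta+C\lambda^2\delta^\alpha$. Since $s<2$, the choice $\lambda=\delta^{-\alpha/4}$ proves (E1).

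To check (E2), put $z=((|v+u|^p+|v-u|^p)/2)^{1/p}$. By $p$-convexity and $p\le s$, we have $\|z\|^s-\|v\|^s\le g/2$. Write $u=kv+b$, where $b=u1_{\{|u|>|v|\}}$, $|k|\le1$, and $k=0$ where $|u|>|v|$. The scalar two-point inequality [18] gives, with $c=(p-1)/3$,
$$z\ge(v^2+(p-1)u^2)^{1/2}\ge|v|+ck^2|v|+c|b|.$$
Testing $z$ against $|J_v|$ gives $\|z\|^s-\|v\|^s\ge c\int k^2\phi_v$. Also $z^s\ge|v|^s+c^s|b|^s$, so $s$-concavity gives $\|z\|^s-\|v\|^s\ge c^s\|b\|^s$. Hence
$$u\in C\sqrt g\,E_v+Cg^{1/s}U_Y.$$
This is (E2), because $1/s>1/2$. Apply Theorem 3.2. □

**Remark 3.2** Theorem 3.4 does not decide the question for lattices with nontrivial convexity that are 2-concave but not $s$-concave for any $s<2$. We also do not claim that the condition in Theorem 3.1 is sufficient.

**Remark 3.3** If $f$ is locally Lipschitz on $X$, then, in terms of the Mordukhovich subdifferential and normal cone,
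$$\partial_P(y^*\circ f+I_S)(x)\subset\partial_M(y^*\circ f)(x)+N_{\partial_M}(S,x).$$
So, when $(Y,K)$ does not admit exclusion, the conclusion of [1, Theorem 3.2] also holds at every feasible point of every problem on a Hilbert space, for every $\varepsilon>0$. Our existence results concern only the sharper rule (1).

## 4 Applications

Our first application concerns the spaces that motivate [1]. Let $Y$ be $\ell^p$ or $L^p[0,1]$, $1\le p<\infty$, with its natural cone. Then $(Y,K)$ admits exclusion if and only if $1<p\le2$. For $p=2$, take $f$ to be the identity. All other cases follow from Theorem 3.4. Likewise, the mixed-norm space $L^p([0,1];L^r[0,1])$, with finite exponents and its natural cone, admits exclusion if both exponents lie in $(1,2)$. It does not if one of them equals 1 or exceeds 2.

The second application is to the semidefinite order, which is not a lattice order. Let $\mathcal C_p$ be the Schatten class of order $p$ on $\ell^2$.

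**Theorem 4.1** *Let $1\le p<\infty$, let $Y$ be the selfadjoint part of $\mathcal C_p$, and let $K$ be the cone of positive semidefinite operators. Then $(Y,K)$ admits exclusion if and only if $1<p\le2$. For these $p$, the space $\mathcal C_p$ is a Hilbert subquotient.*

*Proof* The diagonal operators in $Y^*$ form a copy of $\ell^{p'}$ whose positive cone lies in $K^*$. If $(Y,K)$ admits exclusion, the claim in the proof of Theorem 3.4 applies to $\ell^{p'}$. It gives $2\le p'<\infty$.

Conversely, $\mathcal C_2$ is a Hilbert space, so let $1<p<2$. Choose an integer $k$ with $p_0=2k/(2k-1)<p$. The dual of $\mathcal C_{p_0}$ is $\mathcal C_{2k}$. It has modulus of convexity of power type [18], and $\|A\|_{2k}^{2k}=\operatorname{tr}(A^*A)^k$ is a continuous real polynomial. By Theorem 3.3, $\mathcal C_{p_0}$ is a Hilbert subquotient.

Write $1/p=(1-\vartheta)/p_0+\vartheta/2$. By real interpolation [19, Sects. 1.7 and 1.19.7], $\mathcal C_p$ is, up to equivalence of norms, the space of sums $\sum_{n\in\mathbb Z}A_n$ with
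$$(2^{-n\vartheta}A_n)\in\ell^{p_0}(\mathcal C_{p_0}),\qquad(2^{n(1-\vartheta)}A_n)\in\ell^2(\mathcal C_2),$$
equipped with the quotient norm. Using block diagonal operators, we see that $\mathcal C_p$ is isomorphic to a linear quotient of a closed subspace of $\mathcal C_{p_0}\oplus\mathcal C_2$. Remark 2.1 finishes the proof. □

The last application concerns unconditionality of martingale differences (UMD). This property passes to linear subspaces and quotients, but it can be lost under Lipschitz quotients of subsets of a Hilbert space.

**Theorem 4.2** *There is a separable Banach lattice without the UMD property that is a Lipschitz quotient of a closed subset of $\ell^2$.*

*Proof* Fix $1<p<s<2$, and let $\ell^p_2(Z)$ denote $Z\oplus_pZ$. Put $Y_0=\mathbb R$ and $Y_{n+1}=\ell^p_2(\ell^s_2(Y_n))$. Qiu [20] proved that the UMD constants of $Y_n$ tend to infinity. The $\ell^p$-sum of the $Y_n$ therefore fails UMD. It is a separable $p$-convex and $s$-concave lattice, so Theorem 3.4(ii) applies. □
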